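# Almost-Linear Unlabeled Sample Complexity of Gradual Domain Adaptation via Adaptive Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradual domain adaptation carries a classifier from a labeled source to a distant target through $T$ unlabeled domains. When only a margin and small shifts are assumed, existing guarantees require the number of examples *per domain* to grow at least polynomially in $T$. We determine the total number of unlabeled examples needed for target error $\varepsilon$, up to a factor $T^{o(1)}$, for data with a bounded covering number. If the budget is divided among the domains in advance, the answer is $\tilde\Theta(T^2/\varepsilon)$. If the learner may choose which domain to sample next, then $T^{1+o(1)}/\varepsilon$ examples suffice and $\Omega(T/\varepsilon)$ are necessary. Almost all of the accumulation of sampling error is therefore avoidable. The learner uses no labels beyond the source and allows arbitrary decision boundaries. Its tolerance to violations of the margin is also optimal up to $T^{o(1)}$.

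## 1 Introduction

A classifier is often used far from the distribution on which it was trained. In many applications the change happens in small steps, as when sensors age or photographic styles evolve, and unlabeled data from the intermediate stages have been archived. Gradual domain adaptation (GDA) uses these data to carry the source labels to the target.

The central theoretical question is how the cost of adaptation grows with the number $T$ of steps. Kumar et al. (2020) assumed that every domain is nearly separable with a margin and that each step is shorter than this margin. They proved an error bound for self-training that is exponential in $T$. They also judged it unlikely that another algorithm could do better without further assumptions.

Wang et al. (2022) obtained an additive bound. Its sampling term is $T/\sqrt n$ with $n$ examples per domain, which calls for $T^3/\varepsilon^2$ examples in total. It also contains the length of the path, which no amount of data removes. Saberi et al. (2024) asked when error propagation can be sublinear or absent, and gave positive answers for Gaussian and expanding distributions. This leaves a basic question:

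> *Without a parametric or expansion assumption, how many unlabeled examples does it take to carry labels across $T$ gradual shifts?*

There is a natural reason to expect a quadratic answer. With $n$ examples from a domain, a mass of order $1/n$ goes unseen. If such a mass is mislabeled at each step, then $n$ must be of order $T/\varepsilon$. We show that this reasoning is correct, up to a logarithm, for every budget that is divided in advance. We also show that a learner who chooses where to look can escape it.

Our contributions are the following.

- We give an adaptive learner that reaches error $\varepsilon$ with $T^{1+o(1)}/\varepsilon$ unlabeled examples for any fixed covering number. This is $T^{o(1)}/\varepsilon$ per domain on average (Theorem 3.3).
- We prove that every learner needs $\Omega(T/\varepsilon)$ examples and that every fixed allocation needs $\Omega(T^2/(\varepsilon\log T))$. Both bounds already hold for linearly separable data in $\mathbb R^4$ (Theorem 3.4).
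- Our learner tolerates a fraction $\varepsilon/T^{1+o(1)}$ of points that violate the assumptions in each domain. We show that no learner tolerates more than order $\varepsilon/T$.

## 2 Preliminary

**Notations.** Logarithms are natural unless a base is shown. The letters $c,C$ denote positive absolute constants, and $e_1,e_2,\dots$ are the standard basis vectors. Inputs lie in a Polish metric space $(\mathcal X,\operatorname{dist})$ and labels in a finite set $\mathcal Y$.

### 2.1 Problem formulation

The domains are distributions $P_0,\dots,P_T$ on $\mathcal X\times\mathcal Y$. Fix $0<\rho<\gamma$ and $\alpha\ge0$. We assume the following.

- **(A1) Margin.** For each $t$ there is a set $G_t$ with $P_t(G_t)\ge1-\alpha$ in which points with different labels are at distance at least $2\gamma$.
- **(A2) Gradual shift.** For each $t\ge1$ there is a coupling of $(X,Y)\sim P_{t-1}$ and $(X',Y')\sim P_t$ such that, with probability at least $1-\alpha$, both $Y=Y'$ and $\operatorname{dist}(X,X')\le\rho$.
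- **(A3) Cells.** The space $\mathcal X$ is partitioned into countably many known measurable cells $C_i$ of diameter at most $(\gamma-\rho)/2$. Each domain gives positive mass to at most $K$ cells. Which cells these are is unknown and may change with $t$.

A learner knows $T,K,\rho,\gamma$, receives labeled examples from $P_0$, and makes at most $N$ *draws*. A draw names a domain $t$ and returns an independent unlabeled input from $P_t$.

The learner is *fixed* if its number of draws from each domain is deterministic. It is *adaptive* if each choice of domain may depend on earlier draws and on private randomness. It *$\varepsilon$-succeeds* if, on every admissible instance, its output $g$ satisfies $P_T(g(X)\ne Y)\le\varepsilon$ with probability at least $9/10$.

The standard guarantee for this problem is stated for the ramp loss $\min\{1,(1-yf(x))_+\}$.

**Proposition 2.1** (Kumar et al., 2020, Corollary 3.3). *Suppose each $P_t$ has an affine classifier with weight norm at most $R$ and ramp loss at most $\alpha^*$, and that $\mathbb E\|X\|^2\le B^2$. Suppose the class proportions are constant and each class moves by at most $\rho<1/R$ per step in the $\infty$-Wasserstein distance. Start from such a classifier with source ramp loss at most $\alpha_0$, where $\alpha_0\ge\alpha^*$. With $n$ examples per domain and probability $1-\delta$, gradual self-training has target ramp loss at most*
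$$\Big(\frac{2}{1-\rho R}\Big)^{T+1}\Big(\alpha_0+\frac{4BR+\sqrt{2\log(2T/\delta)}}{\sqrt n}\Big).$$

Example 3.6 shows that these hypotheses imply (A1) and (A2). We read Wasserstein distances in the coupling sense throughout.

### 2.2 The cell graph

Let $\mu_t(i)=P_t(X\in C_i)$. A *node* is a pair $(t,i)$ with $\mu_t(i)>0$, and its *mass* is $\mu_t(i)$. Nodes $(t-1,i)$ and $(t,j)$ are *adjacent* if some point of $C_i$ is within distance $\rho$ of some point of $C_j$.

A node $(t,i)$ is *seen* once an example from domain $t$ has fallen in $C_i$. Two nodes are *linked* if they are equal or joined by a path of seen nodes.

For an interval $I=[s,e]$ with $s<e$, let $\partial I$ be the set of nodes at times $s$ and $e$. For $A\subseteq\partial I$, put
$$\nu_I(A)=\sum_{(s,i)\in A}\mu_s(i)-\sum_{(e,i)\in A}\mu_e(i).$$

**Definition 2.2** (Grouping). A *grouping* of $I$ is a partition $\Pi$ of $\partial I$ into groups. It is *certified* if any two nodes in the same group are linked. A union of groups is called *closed*. The *total variation* of $\Pi$ is
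$$\operatorname{tv}(\Pi)=\frac12\sum_{A\in\Pi}|\nu_I(A)|=\max_{A\text{ closed}}\nu_I(A).$$

Since $\nu_I(\partial I)=0$, every closed set satisfies $|\nu_I(A)|\le\operatorname{tv}(\Pi)$. Merging groups cannot increase the total variation. Unseen nodes are singletons in a certified grouping, so an algorithm need not list them.

## 3 Main Results

We first reduce adaptation to finding a certified grouping with small total variation. We then determine how many draws this requires, and apply the result to three settings.

### 3.1 Target Error and Certified Groupings

For the analysis, generate each example from $P_t$ together with its label and, if $t\ge1$, a partner from $P_{t-1}$ under the coupling in (A2). Call the example *clean* if it lies in $G_t$ and, when $t\ge1$, its partner lies in $G_{t-1}$, has the same label and is within distance $\rho$. Given the past, an example fails to be clean with probability at most $3\alpha$.

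A grouping $\Pi$ of $[0,T]$ defines a classifier $g_\Pi$. If the group of $(T,i)$ contains the node of a labeled source example, then $g_\Pi$ predicts the label of one such example on $C_i$. Elsewhere it is arbitrary.

**Lemma 3.1.** *Let $\Pi$ be a certified grouping of $[0,T]$, and let $z_0$ be the source mass of the cells that contain no labeled example. If all examples are clean, then*
$$P_T(g_\Pi(X)\ne Y)\le\operatorname{tv}(\Pi)+z_0+\alpha.$$

*Remark.* This is a version of the partition-wise total variation bound of Zou et al. (2024, Theorem 3.1), with groups in place of cells. A group may join distant parts of the input space. Its total variation can therefore be small even when the source and target have disjoint supports.

Sampling every domain equally gives a simple baseline.

**Proposition 3.2.** *If $\alpha=0$, a fixed learner $\varepsilon$-succeeds with $O(K/\varepsilon)$ labeled examples and $O(KT^2/\varepsilon)$ draws.*

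Both statements are proved in Appendix A.

### 3.2 Adaptivity and Sample Complexity

**Theorem 3.3** (Upper bound). *Let $T\ge4$, $\varepsilon\in(0,1)$ and $M=CK\log^2T$. For an integer $1\le h\le\log_2T$, put*
$$N_h=\frac{T^{1+3/h}M^{h+1}}{\varepsilon}.$$
*There is an adaptive learner that uses $\lceil120K/\varepsilon\rceil$ labeled source examples and at most $N_h$ draws, and that $\varepsilon$-succeeds whenever $\alpha\le1/(240N_h)$. The choice $h=\lceil\sqrt{\log T/\log M}\,\rceil$ gives*
$$N_h\le\frac T\varepsilon\,M^2\exp\Big(4\sqrt{\log T\,\log M}\Big).$$
*In particular, $N_h=T^{1+o(1)}/\varepsilon$ whenever $K=T^{o(1)}$.*

*Remark.* A short calculation explains why a linear budget is conceivable. If a random point visits cells $i_0,\dots,i_T$, then seeing its whole path takes $\sum_t1/\mu_t(i_t)$ draws in expectation. The mean of this sum is at most $K(T+1)$. The difficulty is that the learner knows neither the path nor the times at which it passes through light cells.

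Our procedure finds such paths recursively. It cuts time into blocks and groups each block coarsely. Nodes that are still not connected to either end of the interval have small mass, so their masses can be estimated accurately at low cost. These estimates define a system of disjoint chains through the blocks. The learner follows a random sample of the chains, and refines a block only as far as a sampled chain or a random probe requires. A refinement that is twice as expensive is requested about half as often. Appendix B gives the procedure and the proof.

**Theorem 3.4** (Lower bounds). *Let $\gamma=1$, $\rho\in(0,1)$, $\varepsilon\le1/8$ and $T\ge T_0(\rho)$. Let $\mathcal X$ be the ball of radius $2$ in $\mathbb R^4$. Consider only binary instances in which the event in (A2) has probability one and every domain has a linear classifier of norm at most $1$ and ramp loss at most $\alpha$. The following hold even if the learner is given $P_0$.*

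1. *If $\alpha=0$, a fixed learner that $\varepsilon$-succeeds has $N\ge c\rho^2T^2/(\varepsilon\log T)$.*
2. *If $\alpha=0$, an adaptive learner that $\varepsilon$-succeeds has $N\ge c\rho T/\varepsilon$.*
3. *If $\alpha\ge C\varepsilon/(\rho T)$, no learner $\varepsilon$-succeeds, whatever its budget.*

*If linear separability is dropped, then for every $k\ge1$ there is a subset of $\mathbb R^4$ with $O_\rho(k)$ cells on which the bound in part 2 becomes $c\rho kT/\varepsilon$.*

The proof is in Appendix C. The last statement shows that a polynomial dependence on $K$ is unavoidable. Combining the upper and lower bounds determines both exponents of $T$.

**Corollary 3.5.** *In the setting of Theorem 3.4, with $\alpha=0$ and $\rho$ fixed, the smallest budgets that allow $\varepsilon$-success satisfy*
$$\frac{T^2}{\varepsilon\log T}\lesssim N_{\rm fixed}\lesssim\frac{T^2}{\varepsilon},\qquad\frac T\varepsilon\lesssim N_{\rm adaptive}\le\frac T\varepsilon\,e^{O(\sqrt{\log T\log\log T})}.$$

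### 3.3 Case Study

**Example 3.6** (Linear classifiers). Take the setting of Proposition 2.1, with inputs in a ball of radius $B$ in $\mathbb R^d$. Let $f_t$ be the classifier with ramp loss at most $\alpha^*$. Put $\gamma=(\rho+1/R)/2$ and $G_t=\{yf_t(x)\ge\gamma R\}$. Markov's inequality gives (A1) with $\alpha=2\alpha^*/(1-\rho R)$, and coupling each class separately gives (A2). The number $K$ depends only on $d$, $BR$ and $\rho R$. With these three fixed, $T^{1+o(1)}/\varepsilon$ draws give error $\varepsilon$ provided that $\alpha^*\le\varepsilon/T^{1+o(1)}$. Proposition 2.1 needs exponentially many draws and an exponentially small $\alpha^*$.

**Example 3.7** (Wasserstein shifts). Suppose that the class proportions are constant and that each class moves by at most $w$ per step in the $p$-Wasserstein distance. Markov's inequality gives (A2) with $\alpha=(w/\rho)^p$. For separated classes and fixed $K$, Theorem 3.3 applies as soon as $T^{1+o(1)}(w/\rho)^p\le\varepsilon$. For $p>1$, this allows the path length $Tw$ to diverge.

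**Example 3.8** (Finely divided paths). Suppose each step preserves labels and has length at most $\rho'\le\gamma/2$ almost surely. Keep every $\lfloor\gamma/(2\rho')\rfloor$-th domain and the last one. This gives an instance with $\rho=\gamma/2$ and $O(1+T\rho'/\gamma)$ steps. The budget is then almost linear in the length of the path, however finely the path is divided.

## 4 Related Work

The theory of GDA began with Kumar et al. (2020). Wang et al. (2022) and He et al. (2024) gave bounds that are additive over the steps, and studied the choice of intermediate domains. Recent flow-based methods also bound the target error by a sum of per-step terms (Chen et al., 2026; Huang et al., 2026). Saberi et al. (2024) remove error propagation for restricted families of distributions. Several of these results have a milder dependence on dimension than ours; our improvement concerns $T$. Active variants of GDA request *labels* in the intermediate domains (Zhou et al., 2022; Sagawa and Hino, 2023). Our learner only chooses where to draw unlabeled inputs.

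Partitions on which the loss is nearly constant underlie the robustness framework of Xu and Mannor (2012). Mansour and Schain (2014) and Zou et al. (2024) apply them to a single distribution shift. Propagating labels along connected regions is standard under the cluster assumption (Rigollet, 2007; Singh et al., 2008). Here the connections may have arbitrarily small mass, and the cost of finding them is the quantity we study.

Our procedure uses three established algorithmic ideas. Matching at successive scales follows Ajtai et al. (1984). Fixing a global combinatorial object and evaluating only the queried parts follows Parnas and Ron (2007) and Nguyen and Onak (2008). Running an expensive test with probability inversely proportional to its cost is Levin's work investment strategy (Levin, 1987). The first lower bound uses ordinary parity secret sharing.

## 5 Conclusion

For data with a bounded covering number, the unlabeled cost of GDA has exponent $2$ in $T$ under a fixed allocation and exponent $1$ under an adaptive one. Three questions remain. We do not know whether the factor $T^{o(1)}$ can be made polylogarithmic. Our learner revisits domains, and we do not settle the one-pass case or the case of allocations that are random but not adaptive. Finally, $K$ can be exponential in the dimension, and it is open whether linear classifiers admit an almost-linear bound that is dimension-free.

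## Appendix A. Certified Groupings

We use the usual bound on missing mass. After $n$ draws from one domain, the expected mass of its unseen nodes is at most
$$\sum_i\mu_t(i)\,(1-\mu_t(i))^n\le K/n.\tag{1}$$

### A.1 Proof of Lemma 3.1

Two clean examples in the same node lie in $G_t$ at distance less than $2\gamma$, so they have the same label.

Now let $(x,y)$ and $(x',y')$ be clean examples in adjacent nodes, at times $t-1$ and $t$. By (A3), $\operatorname{dist}(x,x')\le\rho+(\gamma-\rho)=\gamma$. The partner $(x'',y')$ of the second example lies in $G_{t-1}$, and $\operatorname{dist}(x,x'')\le\gamma+\rho<2\gamma$. Hence $y=y'$. It follows that all examples in linked nodes have the same label.

Let $A$ be the union of the groups that contain the node of a labeled example. Its source mass is at least $1-z_0$, so its target mass is at least $1-z_0-\operatorname{tv}(\Pi)$. Every node $(T,i)\in A$ is linked to a source node, and is therefore seen. It contains a clean example whose label is the prediction of $g_\Pi$ on $C_i$. Every point of $G_T$ in that cell has this label. Since $P_T(G_T)\ge1-\alpha$, the lemma follows. ∎

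### A.2 Proof of Proposition 3.2

Take $\lceil40K/\varepsilon\rceil$ labeled examples and $\lceil40K(T+1)/\varepsilon\rceil$ draws from each domain. Let $\Pi$ group the nodes of $\partial[0,T]$ according to whether they are linked.

Glue the couplings in (A2) into a random sequence of adjacent nodes $(t,i_t)$ with $i_t\sim\mu_t$, independent of the examples. If all of these nodes are seen, then the two endpoints are in the same group. Thus, for every closed $A$, the number $\nu_{[0,T]}(A)$ is at most the total mass of the unseen nodes.

By (1) and Markov's inequality, each of $\operatorname{tv}(\Pi)$ and $z_0$ exceeds $\varepsilon/2$ with probability at most $1/20$. Lemma 3.1 completes the proof. ∎

## Appendix B. Adaptive Sampling

Fix an integer $b\ge2$ and a real number $\lambda\ge1$. Put $L=\lceil\log_2(18b)\rceil$.

### B.1 The procedure

The procedure $\mathrm{Link}_h(I,\Delta)$ takes an interval $I=[s,e]$ of length $b^h$ and an accuracy $\Delta\in(0,1]$. It returns a grouping of $I$. Every call uses its own fresh draws and random bits.

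**Depth $h=0$.** Make $\lceil3\lambda/\Delta\rceil$ draws from each of the two domains. Return the connected components of the adjacency graph on the nodes seen in this call, with all other nodes as singletons.

**Depth $h\ge1$.** Define *checkpoints* $t_j=s+jb^{h-1}$ for $0\le j\le b$, and *blocks* $I_j=[t_{j-1},t_j]$ for $1\le j\le b$. Put
$$\Delta_i=2^{-i}\Delta\ \ (0\le i\le L),\qquad u=\Delta_L,\qquad m=\lceil3\lambda b\Delta/u^2\rceil,\qquad Q=28\lambda/\Delta.$$
These satisfy
$$\frac{\Delta}{36b}<u\le\frac{\Delta}{18b},\qquad Q\le m\le\frac{4000\lambda b^3}{\Delta}.\tag{2}$$

*Call $(j,i)$* means $\mathrm{Link}_{h-1}(I_j,\Delta_i)$. It is executed only when first requested, and its output is stored. Let $\Pi_{j,i}$ be the finest partition of $\partial I_j$ that coarsens the outputs of calls $(j,0),\dots,(j,i)$.

*Step 1: Anchors.* Execute call $(j,0)$ for every $j$. Let $\Gamma_0$ be the graph on the nodes at the checkpoints that joins any two nodes in a common output group. A node is *anchored* if its component in $\Gamma_0$ meets $\partial I$, and *free* otherwise. In particular, all nodes of $\partial I$ are anchored.

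*Step 2: Tokens.* Make $m$ draws at each of $t_1,\dots,t_{b-1}$. The draws that land in free nodes are called *tokens*. A token at $t_j$ is a *right token* of block $j$ and a *left token* of block $j+1$.

The next steps refer to a matching in each block $j$, which is evaluated only on demand. Initially all left and right tokens of the block are *waiting*. Stage $i=0,\dots,L$ treats each group of $\Pi_{j,i}$ as follows.

- If the group contains an anchored node, all its waiting tokens become *absorbed*.
- Otherwise, as many of its waiting left tokens as possible become *paired* with its waiting right tokens, according to a fixed rule.

As a safeguard, if more than $6m\Delta_i$ tokens of the block are still waiting at the end of stage $i$, they are all *discarded*. The status of a token in one block is separate from its status in its other block.

To *resolve* a token in block $j$ is to execute calls $(j,0),(j,1),\dots$ in order, until the token stops waiting in that block or stage $L$ is complete.

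*Step 3: Probes.* For each $j$, take an independent uniform $U_j\in[0,1]$. Execute every call $(j,i)$ with $U_j\le Q\Delta_i$.

*Step 4: Tracing.* Mark each token independently with probability $Q/m$. Resolve each marked token in the block on its left. If it is absorbed there, resolve it in the block on its right. If it is paired in that block, resolve its partner in the next block to the right. Continue until a token is not paired.

*Step 5: Output.* Let $\Gamma$ join any two nodes in a common output group of an executed call $(j,i)$. Return the partition of $\partial I$ induced by the components of $\Gamma$.

The output is certified, by induction on $h$, because being linked is transitive and seen nodes remain seen.

For the analysis, imagine that the draws and random bits of all $b(L+1)$ possible calls are generated in advance. Together with the tokens, they determine all the matchings in full. The pairs then divide the tokens into disjoint *chains*, each running through consecutive checkpoints. A chain may consist of a single token. The marks and the $U_j$ are independent of this structure.

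### B.2 Number of draws

**Lemma B.1.** *The expected number of draws made by $\mathrm{Link}_h(I,\Delta)$ is at most $c_h/\Delta$, where*
$$c_h=12\lambda b^{h+3}(365\lambda L)^h.$$

*Proof.* Let $x_h$ be the supremum of $\Delta b^{-h}\,\mathbb E[\text{draws}]$ over all calls of depth $h$. Then $x_0\le8\lambda$.

Let $h\ge1$ and $i\ge1$. Condition on the tokens and on all the calls generated in advance. Step 3 requests call $(j,i)$ with probability at most $Q\Delta_i$.

Step 4 requests it only when resolving, in block $j$, a token that is still waiting after stage $i-1$. By the safeguard there are at most $6m\Delta_{i-1}$ such tokens. A right token is resolved in block $j$ only if it is marked. A left token is resolved there only if the first token of its chain is marked. Each of these events has probability $Q/m$. Therefore
$$\Pr[\text{call }(j,i)\text{ is executed}]\le Q\Delta_i+6Q\Delta_{i-1}=13Q\Delta_i.$$

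Whether a call is executed is decided before any of its own draws or random bits are read. This event is therefore independent of the cost of the call. Call $(j,i)$ thus contributes an expected number of draws of at most
$$13Q\Delta_i\cdot\frac{b^{h-1}x_{h-1}}{\Delta_i}=\frac{364\lambda\,b^{h-1}x_{h-1}}{\Delta}.$$

Sum over these $bL$ calls, and add the $b$ calls of Step 1 and the at most $bm$ draws of Step 2. With $a=365\lambda L$, inequality (2) gives
$$x_h\le(1+364\lambda L)x_{h-1}+4000\lambda b^3\le a\,x_{h-1}+4000\lambda b^3.$$
Hence $x_h\le a^h\big(8\lambda+4000\lambda b^3/(a-1)\big)\le12\lambda b^3a^h$. ∎

### B.3 Accuracy

**Lemma B.2.** *If $\Delta\ge3\alpha(36b)^h$, then the output of $\mathrm{Link}_h(I,\Delta)$ has total variation at most $\Delta$, except with probability at most*
$$\delta_h=(5b^2)^h\,4^Ke^{-\lambda}.$$

*Proof.* We use induction on $h$.

**Base case.** A union bound over sets of nodes shows that the unseen mass at each end is at most $\Delta/3$, except with probability $2\cdot2^Ke^{-\lambda}\le\delta_0$. Let $v,v'$ be the nodes of a pair drawn from the coupling in (A2). For a closed set $A$,
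$$\nu_I(A)\le\Pr[v\in A,\ v'\notin A].$$
This event requires one of the two nodes to be unseen, or the two to be nonadjacent. Its probability is at most $2\Delta/3+\alpha\le\Delta$.

Now let $h\ge1$. By (2), the induction hypothesis applies to every possible call $(j,i)$. Except with probability $b(L+1)\delta_{h-1}$, we therefore have
$$\operatorname{tv}(\Pi_{j,i})\le\Delta_i\qquad\text{for all }j,i.\tag{3}$$
Condition on outputs that satisfy (3).

**Part i: Tokens estimate the free masses.** The free nodes in $\partial I_j$ form a closed set of $\Pi_{j,0}$. Their mass thus changes by at most $\Delta$ from one checkpoint to the next. It is zero at $t_0$, so it is at most $b\Delta$ at every checkpoint.

For a set $F$ of free nodes at one inner checkpoint, Bernstein's inequality shows that
$$\Big|\frac{\#\{\text{tokens in }F\}}m-\operatorname{mass}(F)\Big|\le u\tag{4}$$
fails with probability at most $2\exp(-mu^2/(3b\Delta))\le2e^{-\lambda}$. Hence (4) holds for all such sets, except with probability $2b\,2^Ke^{-\lambda}$. Condition on tokens for which it does. At $t_0$ and $t_b$ there are no free nodes, so (4) is trivial there.

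**Part ii: The safeguard is never used.** Suppose it has not been used in block $j$ before stage $i$. After the groups are treated at that stage, tokens wait only in groups of $\Pi_{j,i}$ that have no anchored node. No token in such a group has been absorbed, and each pair lies within one group. The number waiting in the group is therefore the absolute difference between its left and right token counts.

Apply (3) and (4) to the union of these groups with a left surplus, and then to the union of those with a right surplus. This gives
$$\#\{\text{tokens waiting in block }j\text{ after stage }i\}\le2m(\Delta_i+2u)\le6m\Delta_i.\tag{5}$$
So nothing is discarded.

**Part iii: An unbalanced set has many connections to its complement.** Fix $A\subseteq\partial I$ with $\nu_I(A)>\Delta$. We will show that $\Gamma$ connects $A$ to $\partial I\setminus A$, except with probability $e^{-\lambda}$.

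This is certain if $\Gamma_0$ already connects them. Otherwise, color an anchored node *red* if $\Gamma_0$ connects it to $A$, and *blue* if $\Gamma_0$ connects it to $\partial I\setminus A$. Let $r_j$ be the red mass at $t_j$. Then $r_0-r_b=\nu_I(A)>\Delta$.

Let $k_j$ be the largest $i\le L$ for which no group of $\Pi_{j,i}$ contains both colors. It exists because $i=0$ qualifies. Put $w_j=\Delta_{k_j+1}$ if $k_j<L$, and $w_j=0$ otherwise. In either case,
$$\Delta_{k_j}\le2w_j+u.\tag{6}$$

Call a token *red-absorbed* in block $j$ if it is absorbed there, at a stage $i\le k_j$, in a group that contains a red node. Define *blue-absorbed* in the same way. Let $s_j$ and $f_j$ be the numbers of red-absorbed right and left tokens of block $j$, respectively.

Let $R_j$ be the union of the groups of $\Pi_{j,k_j}$ that contain a red node. Its anchored nodes are exactly the red nodes of $\partial I_j$. By the end of stage $k_j$, each token in $R_j$ is either red-absorbed or paired with another token in $R_j$. Every red-absorbed token of the block lies in $R_j$. Pairs cancel in the difference between the left and right counts, so (3) and (4) give
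$$\Delta_{k_j}\ge\nu_{I_j}(R_j)\ge r_{j-1}-r_j+\frac{f_j-s_j}m-2u.$$
Sum over $j$, use (6), and write $W=\sum_jw_j$. We obtain
$$\frac1m\sum_j(s_j-f_j)\ge\Delta-2W-3bu.\tag{7}$$

A token absorbed as a right token is the first token of its chain. A token absorbed as a left token is the last token of its chain. Thus $\sum_js_j$ counts the chains that start red-absorbed, and $\sum_jf_j$ counts those that finish red-absorbed. At least $\sum_j(s_j-f_j)$ chains start red-absorbed but do not finish red-absorbed.

The last token of such a chain is a left token of some block $j$ and is never paired there. It is therefore either blue-absorbed or still waiting after stage $k_j$. By (5) and (6), the second alternative accounts for at most $m(12W+6bu)$ chains in total.

Let $H$ be the number of chains that start red-absorbed and finish blue-absorbed. By (7) and (2),
$$\frac Hm\ge\Delta-14W-9bu\ge\frac\Delta2-14W,\qquad\text{and hence}\qquad\frac Hm+W\ge\frac\Delta{28}.\tag{8}$$

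**Part iv: One of the connections is found.** If the first token of one of these $H$ chains is marked, then Step 4 traces the whole chain. The calls it executes connect a red node to a blue node in $\Gamma$. Likewise, if $w_j>0$ and $U_j\le Qw_j$, then Step 3 executes calls $(j,0),\dots,(j,k_j+1)$, and these connect the two colors.

All of these events are independent. By (8), the probability that none occurs is at most
$$(1-Q/m)^H\prod_j(1-Qw_j)_+\le\exp\big(-Q(H/m+W)\big)\le e^{-\lambda}.$$

There are at most $4^K$ choices of $A$. Except with probability $4^Ke^{-\lambda}$, no set with $\nu_I(A)>\Delta$ is closed in the output, and the output then has total variation at most $\Delta$.

Finally, $L+1\le4b$, so the total failure probability is at most
$$4b^2\delta_{h-1}+(2b\,2^K+4^K)e^{-\lambda}\le4b^2\delta_{h-1}+b^2\delta_0\le\delta_h.\qquad∎$$

### B.4 Proof of Theorem 3.3

Take $b=\lceil T^{1/h}\rceil$ and $\lambda=2K+h\log(5b^2)+\log40$, so that $\delta_h\le1/40$. Extend the sequence of domains to length $b^h$ by repeating $P_T$. This preserves (A1)–(A3).

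Since $b\le2T^{1/h}$ and $h\le\log_2T$, we have $\lambda=O(K+\log T)$ and $L=O(\log T)$. If the constant in $M$ is large enough, then
$$N_h\ge120c_h/\varepsilon\qquad\text{and}\qquad N_h\ge\lceil120K/\varepsilon\rceil.$$

The learner runs $\mathrm{Link}_h([0,b^h],\varepsilon/3)$ and outputs $g_\Pi$ for the resulting grouping $\Pi$. It aborts if the run would exceed $N_h$ draws.

We have $c_h\ge(36b)^h$. The assumption $\alpha\le1/(240N_h)$ therefore implies both $\alpha\le\varepsilon/3$ and the hypothesis of Lemma B.2. Each of the following events has probability at most $1/40$.

- The full run needs more than $N_h$ draws, by Lemma B.1 and Markov's inequality.
- The full run returns a grouping with $\operatorname{tv}(\Pi)>\varepsilon/3$, by Lemma B.2.
- The mass $z_0$ exceeds $\varepsilon/3$, by (1) and Markov's inequality.
- One of the at most $2N_h$ examples used is not clean, since $6\alpha N_h\le1/40$.

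Outside these events, Lemma 3.1 bounds the target error by $\varepsilon$.

For $h=\lceil\sqrt{\log T/\log M}\,\rceil$, we have $T^{3/h}\le e^{3\sqrt{\log T\log M}}$ and $M^{h+1}\le M^2e^{\sqrt{\log T\log M}}$. This gives the second bound in the theorem. ∎

## Appendix C. Proof of Theorem 3.4

A *pair at $v$* consists of two atoms of equal mass, one at $2v$ with label $+1$ and one at $-2v$ with label $-1$. Its mass is the total of the two. Pairs at $v$ and at $-v$ have the same unlabeled distribution.

Divide the times $1,\dots,T$ into consecutive *slots* of $\ell=\lceil2\pi/\rho\rceil$ steps. Nothing moves in any leftover steps. Within one slot, $v$ can traverse a curve of length at most $\pi$ while each atom moves by at most $\rho$ per step. Atoms keep their labels, so the event in (A2) always has probability one.

Parts 1 and 3 use two *worlds* $\omega=\pm1$. In both, all mass starts as a pair at $e_1$. At time $T$, a pair of mass $4\varepsilon$ is at $\omega e_2$, and the rest of the mass is still at $e_1$. No classifier has target error at most $\varepsilon$ in both worlds. If the laws of the observations in the two worlds are within total variation $1/2$, then the two success probabilities sum to at most $3/2$. In that case the learner does not $\varepsilon$-succeed.

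### C.1 Fixed allocations

Put $r=2\lceil\log_2(2T)\rceil$. Group the slots into $J=\lfloor T/((r+2)\ell)\rfloor$ *rounds* of $r+2$ slots each. Suppose that $N\le J^2r/(64\varepsilon)$.

Choose $\lceil J/2\rceil$ rounds that each receive at most $2N/J$ draws. Assign to each its own pair, of mass $4\varepsilon/\lceil J/2\rceil\le8\varepsilon/J$. Independently for each chosen round, take signs $\sigma_1,\dots,\sigma_r$ uniformly at random subject to $\prod_k\sigma_k=\omega$. The pair moves during its round as follows.

1. In the first slot, $v$ follows the quarter circle from $e_1$ to $e_3$.
2. In the $k$-th middle slot, $v$ stays still if $\sigma_k=1$. If $\sigma_k=-1$, it makes a counterclockwise half turn in the $(e_3,e_4)$-plane.
3. In the last slot, $v$ follows the quarter circle from $\omega e_3$ to $\omega e_2$, where it remains.

Let $z$ equal $e_3$, $v$ and $\omega e_3$ in these three phases, respectively, and let $z=0$ outside the chosen rounds. The vector $w=(e_1+\omega e_2+z)/2$ has norm at most $1$ and satisfies $y\langle w,x\rangle\ge1$ on every atom. The instance is therefore admissible with $\alpha=0$.

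The unlabeled distribution during the $k$-th middle slot of a chosen round depends only on that round's $\sigma_k$. At all other times it depends on neither the signs nor $\omega$. Reveal to the learner which pair produced each draw. Since the allocation is fixed, these identities are independent of the signs and of $\omega$.

In a chosen round, at least $r/2$ middle slots each receive at most $4N/(Jr)$ draws. Each of these slots contains a draw from the round's own pair with probability at most
$$\frac{4N}{Jr}\cdot\frac{8\varepsilon}J\le\frac12,$$
independently of the others. With probability at least $1-T2^{-r/2}\ge1/2$, every chosen round therefore has a middle slot in which its pair is never drawn.

Any $r-1$ signs of a round are independent and uniform in both worlds. Given identities for which this event holds, the observations thus have the same law in both worlds. Their total variation distance is at most $1/2$. Hence success requires
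$$N>\frac{J^2r}{64\varepsilon}\ge\frac{c\rho^2T^2}{\varepsilon\log T}.\qquad∎$$

### C.2 Adaptive allocations

We prove part 2 and the last statement of the theorem together. Take $k$ circles of radius $2$, parallel to the $(e_3,e_4)$-plane and centered at $0,2e_2,\dots,2(k-1)e_2$. On each circle place a translate of the pair at $e_3$, with mass $8\varepsilon/k$. The remaining mass is a stationary pair at $e_1$.

Let $J=\lfloor T/\ell\rfloor$. Independently for each circle, choose a uniform slot and toss a fair coin. If the coin shows heads, the pair makes a half turn in that slot. At all other times it stays still.

Distinct atoms are always at distance at least $2$, so (A1) holds with $\alpha=0$. The circles and the two stationary points can be partitioned into $O_\rho(k)$ cells. For $k=1$ they lie in the ball of radius $2$, and $w=(e_1+v)/2$ has zero ramp loss.

Suppose that $N\le kJ/(16\varepsilon)$. Fix one circle and condition on the choices for all the others. Outside its chosen slot, the unlabeled distributions do not depend on its coin. We can therefore couple the runs for heads and tails so that they agree until a draw lands on this circle during that slot.

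The run for tails is independent of the slot. In expectation it makes at most $8\varepsilon N/k$ draws that land on the circle. The two runs thus differ with probability at most $8\varepsilon N/(kJ)\le1/2$. When they agree, their errors on this circle sum to $8\varepsilon/k$, because the final labels are opposite. The expected error on the circle is therefore at least $2\varepsilon/k$.

Let $Z\in[0,8\varepsilon]$ be the total error on the circles. Then
$$2\varepsilon\le\mathbb EZ\le\varepsilon+7\varepsilon\Pr[Z>\varepsilon],$$
so $\Pr[Z>\varepsilon]\ge1/7>1/10$. Hence success requires $N>kJ/(16\varepsilon)\ge c\rho kT/\varepsilon$. ∎

### C.3 Violations of the margin

Put $J=\lfloor T/(2\ell)\rfloor$. One after another, $J$ pairs of mass $4\varepsilon/J$ each spend two slots moving $v$ along straight segments from $e_1$ to $0$ and then to $\omega e_2$.

The classifier $w=(e_1+\omega e_2)/2$ has margin $1$ on every atom outside the moving pair. The instance is therefore admissible whenever $\alpha\ge4\varepsilon/J$, which holds if $\alpha\ge C\varepsilon/(\rho T)$. The unlabeled distributions of the two worlds coincide at every time, so no learner $\varepsilon$-succeeds. ∎
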